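# One Spiking Neuron Can Simulate a Multilayer Neural Net

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that a single spiking neuron, without feedback connections or dendritic nonlinearities, can simulate every feedforward neural net of constant depth with polynomial overhead. This holds for every periodically firing neuron whose phase response curve is not constant. All synapses may be excitatory, equally strong and unreliable, so that the net is encoded in their delays alone.

For integrate-and-fire neurons with adjustable weights, $3N+2$ spikes suffice to simulate a hidden layer of $N$ piecewise linear gates to any accuracy. At polynomial precision this is optimal up to a logarithmic factor. The converse simulation is impossible: one such neuron with $S$ synapses computes a function that nets of constant depth cannot approximate with fewer than $S^{\Omega(\log S)}$ threshold or piecewise polynomial gates.

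## 1 Motivation and Definitions

Maass [17] divided neural network models into three generations, built from threshold gates, from gates with a continuous activation function, and from spiking neurons. He compared them through two kinds of results. Nets with $s$ threshold gates or linear saturated gates can be simulated by $O(s)$ spiking neurons ([17], [16]). Conversely, there are functions of $n$ variables that one spiking neuron computes but that require about $n/2$ sigmoidal gates. These functions detect coincidences, and threshold circuits of polynomial size compute them with one hidden layer. They leave open how much a single unit can gain by computing in time.

Later work has given exact simulations of ReLU nets, again gate by gate [23], counted the linear pieces of firing times [22], and represented maps between spike trains by networks [12]. The single neuron has been analyzed mainly in settings where only its first spike matters [18]. To our knowledge, a whole net has been fitted into one neuron, or boundedly many, only with additional machinery. Examples are feedback lines that store the activations ([24], [5]), recurrent connections with unbounded timing precision [15], and a nonlinear dendritic tree ([21], [3]).

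We show that none of this machinery is needed. A periodically firing neuron remembers one real number, its *phase*, and the effect of an incoming spike depends on that number. This suffices to evaluate every net of constant depth (Theorem 1) and every boolean formula (Theorem 2) with polynomially many identical, unreliable synapses. With adjustable weights the overhead becomes linear for one hidden layer (Theorem 3). Theorems 4 and 5 are the lower bounds stated in the abstract.

Several of our tools have a history. Computing with few registers by commutators and conjugation goes back to Barrington [2] and to Ben-Or and Cleve [4]. Lie brackets are used in ensemble control to build functions of a parameter [14], and the group that we use governs sinusoidally forced oscillators [19]. One qubit can evaluate formulas [1] and approximate continuous functions [20]. One real register with repeated access to the input is a universal approximator [10], and one oscillator can act as various logic gates [26]. The contribution here is the efficient simulation of multilayer analog nets by the dynamics of one neuron.

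**Nets.** A *net* is a feedforward network with input $x\in[0,1]^n$. Each gate $g$ outputs $g(x)=\sigma_g(f_g(x))$, where
$$f_g(x)=\ell_g(x)+\sum_{g'}\alpha_{g',g}\,g'(x),$$
$\ell_g$ is affine, and $g'$ ranges over the predecessors of $g$. The output $F(x)$ is a sum of the same form. The *depth* $D$ is the largest number of gates on a path, i.e. the number of hidden layers.

The net has *size* $s\ge2$ if it has at most $s$ inputs and at most $s$ gates, the absolute values of the coefficients of each such sum add up to at most $s$, and each $\sigma_g$ is $s$-Lipschitz and bounded by $s$. This includes sigmoidal and linear saturated gates. It includes ReLU gates after truncation outside the range of their arguments, which at fixed depth changes $s$ polynomially.

**Input and output.** We use the temporal coding of [17] with a constant $c>0$. Input neuron $a_i$ fires once, at time $-cx_i$. A reference neuron $a_0$ fires at time $0$, and we put $x_0=0$. There is just one further neuron $v$.

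Each synapse leads from some $a_i$ to $v$ and has a weight and a delay. Several synapses may come from the same $a_i$; in the formalism of [17] they combine into one response function. Without input, $v$ fires periodically. We take its period as the unit of time and start it on this periodic motion with a spike at time $0$. For a time $T$ that does not depend on $x$, we say that $v$ *outputs* $y$ if its only spike in $[T-\frac12,T+\frac12]$ occurs at time $T-cy$.

**Integrate-and-fire neurons.** If spikes arrive at times $t_j$ through synapses of weights $w_j$, the potential is
$$P(t)=b+\sum_j w_j\,\varepsilon(t-t_j).$$
Here $b$ is a constant background input, and negative weights are inhibitory. The *response function* $\varepsilon$ is continuous, vanishes for $t\le0$, and consists of finitely many $C^2$ pieces. We assume that $\varepsilon,\varepsilon',\varepsilon''$ are bounded and decay exponentially.

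The neuron fires as soon as $P(t)\ge\Theta(t-t')$. The *threshold function* $\Theta$ is nonincreasing and may be infinite for small arguments. It is $C^2$ near $1$, with $\Theta(1)=b$ and $\Theta'(1)=-\beta<0$. Initially $t'=0$, and a firing at time $t$ updates $t'$ by a fixed rule of the form
$$t'\ \leftarrow\ \rho\,(t'+1)+(1-\rho)\,t+O\big((t-t'-1)^2\big),\qquad 0\le\rho<1. \tag{1}$$

The rule $t'\leftarrow t$ gives the model of [17]. With piecewise linear $\varepsilon$ and $\Theta$ this is the neuron called type B there.

The *leaky integrate-and-fire neuron* with time constant $\tau$, threshold $1$ and reset by subtraction is also included. Put $\rho=e^{-1/\tau}$ and $b=1/(1-\rho)$. Its voltage is $P(t)-be^{-(t-t')/\tau}$, so that $\Theta(u)=1+be^{-u/\tau}$. A reset at time $t$ adds $(1-\rho)e^{t/\tau}$ to $e^{t'/\tau}$, which is a rule of the form (1).

**Smooth neurons.** Here the state $Y$ obeys a smooth differential equation in $\mathbf R^m$ with an exponentially stable periodic orbit $\gamma$. A spike arriving through a synapse of weight $w$ adds $w\mathbf e$ to $Y$. The fixed vector $\mathbf e$ may point in the direction of the voltage or of a synaptic conductance. The neuron fires when $Y$ crosses a small section transversal to $\gamma$ at $\gamma(0)$. This is the usual description of a repetitively firing neuron of Hodgkin–Huxley type [8].

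Constants in $O(\cdot)$ and $\Omega(\cdot)$ may depend on the neuron model and on the noise distribution introduced below.

## 2 Simulations and Lower Bounds

### 2.1 Computation with Identical Unreliable Synapses

In this subsection all synapses have the same weight $w>0$. We use only one property of $v$.

Let $Z$ be a Lipschitz function of period $1$. We say that $v$ has *phase response curve* $Z$ if there is a constant $K$ such that the following holds for all small $w$. Suppose that spikes arrive at times $0<t_1<\dots<t_m$ with gaps of at least $K\log(1/w)$. Then there are numbers $r_0=0,r_1,\dots,r_m$, with $r_j$ depending only on $t_1,\dots,t_j$, such that
$$|r_j-r_{j-1}-wZ(t_j+r_{j-1})|\le Kw^2. \tag{2}$$
Moreover, after time $t_m+K\log(1/w)$ the firing times of $v$ are the times $l-r_m$ with $l\in\mathbf Z$, up to errors of at most $Kw$.

This is the classical phase reduction [8], which we verify in the form needed here.

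**Lemma 1** *Smooth neurons and integrate-and-fire neurons have a phase response curve. For the latter it is $Z(\theta)=\frac{1-\rho}{\beta}\sum_{l\in\mathbf Z}\varepsilon(l-\theta)$.*

**Proof:** For a smooth neuron, a neighbourhood of $\gamma$ carries a smooth asymptotic phase $\vartheta$ with values in $\mathbf R/\mathbf Z$. It satisfies $\vartheta(\gamma(\theta))=\theta$ and increases at unit speed along trajectories [9]. The distance to $\gamma$ is at least halved after a fixed time, so it remains $O(w)$ if arrivals are at least that far apart. Hence $Y=\gamma(\vartheta(Y))+O(w)$ throughout. By Taylor's formula an arrival changes $\vartheta$ by $wZ(\vartheta)+O(w^2)$, where $Z(\theta)=\nabla\vartheta(\gamma(\theta))\cdot\mathbf e$. Let $r_j$ be the sum of the first $j$ changes. By transversality, $v$ fires once per cycle, when $\vartheta=O(w)$.

For an integrate-and-fire neuron put $Q=P-b$. Let $\eta=O(w)$ bound $|Q|$ and its Lipschitz constant during the current cycle. Solving $P(t)=\Theta(t-t')$ gives $t=t'+1-Q(t'+1)/\beta+O(\eta^2)$. By (1), the new value of $t'$ is
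$$t'+1-\tfrac{1-\rho}{\beta}\,Q(t'+1)+O(\eta^2).$$
Let $r_j$ be the total advance of $t'$ over all cycles when only the first $j$ spikes arrive. For large $K$, the first $j-1$ spikes contribute $O(w^2)$ altogether from the cycle containing $t_j$ onwards. In these cycles $t'+1=l-r_{j-1}+O(w)$ for successive integers $l$, and $\eta$ decays exponentially. Summing over the cycles gives (2) and the claim about firing times. ∎

We allow the synapses to be *unreliable*. Each transmits its spike with a fixed probability $p>0$, and the arrival time is displaced by a random amount $\xi\in[-1,1]$ with a fixed distribution. All these choices are independent. Put
$$\bar Z(\theta)=p\,\mathbf E\,Z(\theta+\xi).$$
We assume only that $\bar Z$ is not constant. If $Z$ is not constant, this holds for every $p$ and every jitter that is confined to a sufficiently short fixed interval.

By Lemma 1, $Z$ is not constant for an integrate-and-fire neuron if $\int\varepsilon(t)e^{2\pi ijt}dt\neq0$ for some integer $j\geq1$. This covers alpha functions, differences of two exponentials, and all nonzero responses shorter than one period. For the Hodgkin–Huxley equations the stable orbit and the non-constant curve $Z$ are known from numerical computation [11]. The excluded case is that of the perfect integrator, whose final phase depends only on the number of spikes it has received.

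**Theorem 1** *Let $v$ have a phase response curve such that $\bar Z$ is not constant. Then there is a constant $c>0$, and for every $D$ an exponent $a$, with the following property.*

*Let $F:[0,1]^n\to[0,1]$ be computed by a net of depth $D$ and size $s$, and let $0<\delta\le\frac12$. Then one can choose synapses of one common weight $w>0$ so that for every $x$, with probability at least $1-\delta$, the neuron $v$ outputs a value within $\delta$ of $F(x)$. The number of synapses, the time $T$ and $1/w$ are at most $(s/\delta)^a$.*

**Proof:** We first translate the net into a program for one real variable $\varphi$. Then we let $v$ execute this program on its phase.

*Step 1: Programs.* A *phase program* is a sequence of instructions of two kinds:

- add a constant to $\varphi$;
- follow the differential equation $\dot\varphi=\sin(\varphi-x_i+\psi)$ for time $t$, where $i\in\{0,\dots,n\}$, $\psi\in\mathbf R$ and $t\in[0,1]$ are fixed.

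Negative times are obtained by adding $\pi$ to $\psi$. We write $H_t$ for the flow of $\dot\varphi=\sin\varphi$.

For a function $f(x)$, let $\mathrm{cost}(f,\delta)$ be the least integer $C\ge1/\delta$ with the following property. For each sign there is a program of at most $C$ instructions that takes $\varphi$ to within $\delta$ of $\varphi\pm f(x)$. It must do so for all $x$ and all initial values $\varphi$, even if an arbitrary error of size at most $1/C$ is added after each instruction.

Constants have cost $\lceil1/\delta\rceil$, and concatenation gives
$$\mathrm{cost}(f_1+\dots+f_m,\delta)\le m\cdot\max_l\mathrm{cost}(f_l,\delta/m). \tag{3}$$

*Step 2: Sines.* We claim that there is an absolute constant $K_0$ such that for $u\geq2$ and $|\alpha|\le u$,
$$\mathrm{cost}(\alpha\sin f,1/u)\le u^{K_0}\,\mathrm{cost}(f,u^{-K_0}),\qquad \mathrm{cost}(\alpha\sin x_i,1/u)\le u^{K_0}. \tag{4}$$

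Suppose that one follows vector fields $U,V,-U,-V$ on $\mathbf R$ in this order, each for time $h\le1$. By Taylor expansion, $\varphi$ changes by $h^2(UV'-U'V)+O(h^3)$. For $U=\sin(\varphi+f)$ and $V=\sin\varphi$ the error is uniform in $\varphi$ and $f$, and
$$UV'-U'V=\sin(\varphi+f)\cos\varphi-\cos(\varphi+f)\sin\varphi=\sin f. \tag{5}$$
The right side does not depend on $\varphi$. Thus $h^2\sin f$ is added to whatever the variable already holds.

The flow of $\pm U$ is obtained by adding $f$, applying $H_{\pm h}$, and adding $-f$. So one such round takes four calls of the programs for $\pm f$ and four further instructions. Suppose that the calls and the instructions have errors at most $u^{-K_0}$. Since $H_{\pm h}$ is $e$-Lipschitz, the round adds $h^2\sin f+O(h^3+u^{-K_0})$.

For $\alpha\geq0$ we perform $m=\lceil K_1u^5\rceil$ rounds with $h=\sqrt{\alpha/m}$. The total error is $O(u^{3/2}m^{-1/2}+mu^{-K_0})$. This is at most $1/u$ if first $K_1$ and then $K_0$ are chosen large. For the opposite sign we replace $f$ by $-f$. This proves the first inequality in (4).

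The second follows in the same way with $f=\pi-x_i$ and $f=-x_i$. For these two functions the flow of $U$ is itself an instruction.

*Step 3: Gates.* We show by induction on $d$ that there are exponents $e_d$ such that
$$\mathrm{cost}(\alpha g,1/u)\le u^{e_d}\qquad\text{for all }u\ge s\text{ and }|\alpha|\le u \tag{6}$$
whenever $g$ is an input variable ($d=0$) or a gate of depth at most $d$.

In both cases $g=\sigma(f)$, where $\sigma$ is $s$-Lipschitz and bounded by $s$, and $|f|\le s^2$. Moreover $f$ is an affine combination, with coefficients at most $s$, of at most $2s$ functions for which a bound of the form (6) is already known. For a gate this is the induction hypothesis. For $g=x_i$ we take $f=\sin x_i$, use (4), and let $\sigma$ be $\arcsin$ on $[0,\sin1]$, extended by constants.

Extend $\sigma$ from $[-s^2,s^2]$ by reflection to a function of period $4s^2$. Jackson's theorem [7] states that an $L$-Lipschitz function of period $\Pi$ is uniformly within $O(L\Pi/m)$ of a trigonometric polynomial of degree $m$. We choose $m=O(u^5)$ so that the error is at most $1/(2u^2)$. The polynomial is bounded by $s+1$, so its coefficients are $O(s)$. Hence $\alpha g$ is within $1/(2u)$ of a sum of $O(u^5)$ terms
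$$\alpha'\sin(\lambda f+\psi),\qquad \alpha'=O(u^2),\quad\lambda=O(u^5).$$
Apply (3) to this sum, (4) to each term, and (3) again to $\lambda f+\psi$. Each application replaces $u$ by a fixed power of $u$. This proves (6) with $e_d=2^{O(d+1)}$.

A last application of (3) shows that $C:=\mathrm{cost}(F,\delta/2)$ is polynomial in $s/\delta$ for fixed $D$.

*Step 4: Execution by the neuron.* Since $\bar Z$ is not constant, there is an integer $j\geq1$ such that, with $\omega=2\pi j$,
$$A:=\Big|\int_0^1\bar Z(\theta)e^{-i\omega\theta}d\theta\Big|>0 .$$
Let $z_0$ be the mean of $\bar Z$, and put $c=1/\omega$. For a small $h>0$, to be fixed below, put $M=\lceil h^{-2}\rceil$ and $w=h/(\omega AM^2)$.

We choose the delays in increasing order. Each exceeds the previous one (the first exceeds $0$) by an amount between $K\log(1/w)+3$ and $K\log(1/w)+4$. Then (2) applies for all inputs and all outcomes of the noise, and we are still free to prescribe each delay modulo $1$.

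The program variable is represented by $\varphi=\omega(r-o)$. Here $r$ is the current number $r_j$ from (2), and $o$ is an offset that does not depend on $x$ or on the noise. Initially $r=o=0$. To add a constant to $\varphi$ we only change $o$, which requires no synapse.

A synapse *at position* $\theta$ is one with delay $\equiv\theta-o \pmod 1$. Suppose that it comes from $a_i$. By (2) it changes $\varphi$ by $O(w^2)$ plus a random variable of size $O(w)$ whose expectation, given the past, is
$$\omega w\,\bar Z\big(\theta+c(\varphi-x_i)\big).$$

A *batch* consists of $m_l=\lfloor M(1+\cos(\omega l/M+\psi'))\rfloor$ synapses from $a_i$ at position $l/M$, for each $l=0,\dots,M-1$. These are at most $2M^2$ synapses. Since $\bar Z$ is Lipschitz, we have uniformly in $z$
$$\begin{aligned}\sum_l m_l\,\bar Z(l/M+z)&=M^2\int_0^1\big(1+\cos(\omega\theta+\psi')\big)\bar Z(\theta+z)\,d\theta+O(M)\\&=M^2\big(z_0+A\sin(\omega z+\psi)\big)+O(M),\end{aligned}$$
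and any desired $\psi$ is obtained by a suitable $\psi'$.

During a batch $\varphi$ moves by $O(M^2w)=O(h)$. Replacing $\varphi$ by its initial value in all the expectations therefore changes their sum by $O(h^2)$. The terms $O(w^2)$ also add up to $O(h^2)$.

The deviations from the expectations are at most $2M^2$ martingale differences of size $O(w)$, and $Mw=O(h^3)$. By Azuma's inequality, their sum exceeds $h^2$ in absolute value with probability at most $2\exp(-\Omega(h^{-2}))$. Outside this event the batch has the effect
$$\varphi\ \leftarrow\ \varphi+hz_0/A+h\sin(\varphi-x_i+\psi)+O(h^2).$$
We remove the constant $hz_0/A$ by changing $o$. What remains is an Euler step with local error $O(h^2)$. Hence $\lfloor t/h\rfloor$ batches execute an instruction of the second kind with error $O(h)$.

Now put $h=1/(K_2C)$ with a large constant $K_2$. The program for $F$ takes at most $C/h\le h^{-2}$ batches. With probability at least $1-\delta$ none of them is exceptional, and then every instruction has error at most $1/C$. In that case $|\varphi-F(x)|\le\delta/2$ at the end.

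From then on, after a wait of $K\log(1/w)$, the neuron fires at the times $l-o-c\varphi+O(w)$. We take $T=l-o$ for an integer $l$ just large enough that the output window lies after this wait. Since $c\le1/(2\pi)$, the window contains exactly one spike, and the output is within $\delta$ of $F(x)$. We have used $O(C^6)$ synapses, with $1/w=O(C^5)$ and $T=O(C^6\log C)$. ∎

For boolean inputs the same neuron goes beyond constant depth.

**Theorem 2** *Let $v$ and $c$ be as in Theorem 1. The conclusion of Theorem 1 holds for every $F:\{0,1\}^n\to\{0,1\}$ that has a boolean formula of size $s$, with an exponent that does not depend on the depth of the formula.*

**Proof:** We define the cost as before, but for $x\in\{0,1\}^n$ only. By Spira's theorem (see [13]) we may assume that the formula has depth $O(\log s)$ and consists of negations and binary conjunctions. Write $R_\psi$ for the addition of $\psi$.

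The fields $\sin\varphi$ and $\cos\varphi$ generate the Lie algebra spanned by $\sin\varphi,\cos\varphi,1$. The flows of this algebra generate a connected Lie group of maps of $\mathbf R$, the universal cover of $PSL_2(\mathbf R)$. A connected Lie group is generated by any one-parameter subgroups whose generators generate its Lie algebra. Hence there is a fixed identity
$$R_\pi=\prod_{l=1}^{m}R_{-\psi_l}H_{t_l}R_{\psi_l},\qquad |t_l|\le1. \tag{7}$$

Since $R_{-\pi}H_{-t}R_\pi=H_t$, we have for $f,g\in\{0,1\}$
$$H_{ft}=H_{t/2}\,R_{-\pi f}\,H_{-t/2}\,R_{\pi f},\qquad H_{fgt}=H_{ft/2}\,R_{-\pi g}\,H_{-ft/2}\,R_{\pi g}.$$
Replacing each $t_l$ in (7) by $fgt_l$ gives $R_{\pi fg}$. Thus $R_{\pi fg}$ and its inverse are exact products of boundedly many instructions and maps $R_{\pm\pi f}$, $R_{\pm\pi g}$. All factors are $e$-Lipschitz. So for boolean functions $f,g$ and an absolute constant $K_3$,
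$$\mathrm{cost}(\pi fg,\delta)\le K_3\max\{\mathrm{cost}(\pi f,\delta/K_3),\ \mathrm{cost}(\pi g,\delta/K_3)\}.$$

Negation is covered by (3), and $\mathrm{cost}(\pi x_i,\delta)\le\delta^{-O(1)}$ by Step 3. Induction over the $O(\log s)$ levels gives $\mathrm{cost}(\pi F,\delta)\le(s/\delta)^{O(1)}$. An identity like (7) for $R_1$ converts $\pi F$ into $F$ in the same way. Step 4 completes the proof. ∎

**Remark:** Threshold circuits of constant depth and polynomial size have formulas of polynomial size, even if their weights are arbitrary reals. So Theorem 2 covers the first generation. It also shows that such circuits cannot in turn simulate the unreliable neuron, unless the nonuniform classes $TC^0$ and $NC^1$ coincide.

### 2.2 Computation with Few Spikes

The polynomials in Theorem 1 have high degree. We now allow individual weights of both signs and obtain a much more economical simulation by an integrate-and-fire neuron. We assume:

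$(*)$ $\varepsilon'(0+)=1$, and there is a $\theta_0\in(0,1)$ such that $\varepsilon$ is $C^2$ near the points $m+1$ and $m+\theta_0$ for $m=0,1,\dots$, and $|\varepsilon'(\theta_0)|>\sum_{m\ge1}|\varepsilon'(m+\theta_0)|$.

After normalization this holds for every triangular response shorter than one period, and for $\varepsilon(t)=te^{-t/\tau_s}$ with $\tau_s\le1$.

The noise is now small but adversarial. At *noise level* $\nu$, each weight and each arrival time may be wrong by up to $\nu$. The neuron may fire only when $P(t)\ge\Theta(t-t')-\nu$. It cannot stay silent throughout a closed interval of length $\nu$ on which $P(t)\ge\Theta(t-t')+\nu$.

For a net, let $N$ be the number of directed paths from gates to the output. This is the number of gates after the net has been unfolded into a tree. Always $N\le s^D$, and for one hidden layer $N$ is just the number of gates.

**Theorem 3** *Let $v$ be an integrate-and-fire neuron satisfying $(*)$. Let $F$ be computed by a net of depth $D\geq1$ and size $s$ whose activation functions are piecewise linear with at most $q\le s$ breakpoints. Put*
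$$k=3\cdot2^{D-1}N+2 .$$
*For every $0<\delta\le\frac12$ there are $c>0$ and at most $(2n+q+2)k$ synapses with which $v$ outputs, by its $k$-th spike, a value within $\delta$ of $F(x)$. This holds for all $x\in[0,1]^n$ at noise level $c^2$. The absolute values of the weights and $1/c$ are at most $(s/\delta)^{O(D^2)}$.*

The numbers of spikes and synapses do not depend on $\delta$. For a fully connected hidden layer of $N$ ReLU gates they are $3N+2$ and $O(nN)$, and the latter is proportional to the number of weights of the net.

**Proof:** We may assume that the activation functions are constant on both sides of $[-s^2,s^2]$.

*Step 1: A program for one register.* We use a register $r$ and two kinds of instructions. An *addition* is $r\leftarrow r+\ell(x)$ with $\ell$ affine. A *bend* is $r\leftarrow r+h(r)$, where $h$ is bounded, piecewise linear with at most $q$ breakpoints, and has Lipschitz constant less than $1$. Put
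$$\Lambda=\frac{32ks^{2D+2}}{(1-\rho)\delta},\qquad\kappa=\frac{2s^2}{\Lambda},\qquad\zeta=2k\kappa\le\frac{\delta}{8s^{2D}} .$$

Let $f=\ell+\sum_g\alpha_g\,g$ be one of the sums in the net, and let $\mu>0$. We define recursively a program $\mathcal A(f,\mu)$ that approximately adds $\mu f(x)$. It first adds $\mu\ell(x)$. Then, for each gate $g$ in the sum, it executes the block
$$\mathcal A(f_g,\Lambda\mu);\qquad r\leftarrow r+\mu\alpha_g\,\sigma_g\Big(\frac r{\Lambda\mu}\Big);\qquad\mathcal A(f_g,\Lambda\mu)^{-1}. \tag{8}$$
The last part runs the inverse instructions in reverse order. Thus the argument of $g$ is written into the register on a larger scale, read by the bend, and erased.

The bend in (8) has Lipschitz constant at most $\kappa/2$, so its inverse is a bend with constant at most $\kappa$. A path with $j$ gates contributes $2^j$ additions and $2^{j-1}$ bends to $\mathcal A(F,1)$. Hence this program has at most $k-1$ instructions. Every subprogram and its inverse, viewed as functions of $r$, therefore have slopes in $[1-\zeta,1+\zeta]$.

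Put $\eta_0=0$ and $\eta_d=s^2(\eta_{d-1}+2\zeta)$. We claim that if the gates in $f$ have depth at most $d$, then
$$|\mathcal A(f,\mu)(r)-r-\mu f(x)|\le\eta_d\,\mu\qquad\text{for }|r|\le\mu. \tag{9}$$
This is clear for $d=0$. For $d>0$, suppose that the block (8) takes $r_1$ to $r_2$ and that its middle instruction adds $y$. The slope bound for the inverse program gives
$$|r_2-r_1-y|\le\zeta|y|\le\zeta\mu|\alpha_g|s .$$
In particular each block moves $r$ by at most $2\mu|\alpha_g|s$. Hence always $|r_1|\le3s^2\mu\le\zeta\Lambda\mu$.

By the induction hypothesis, the argument of $\sigma_g$ in (8) is then within $\eta_{d-1}+\zeta$ of $f_g(x)$. Therefore
$$|r_2-r_1-\mu\alpha_g\,g(x)|\le\mu|\alpha_g|s\,(\eta_{d-1}+2\zeta).$$
Summing over $g$ proves (9).

Since $\eta_D\le4\zeta s^{2D}\le\delta/2$, the program $\mathcal A(F,1)$ takes $0$ to within $\delta/2$ of $F(x)$. We pad it to length $k$ by appending at least one addition of $0$.

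*Step 2: The synapses.* From now on $C$ denotes bounds of size $(s/\delta)^{O(D^2)}$ that do not depend on $c$. All coefficients, breakpoints and register values of the program have such bounds.

Write the $m$-th instruction as $r\leftarrow r+h_m(r)+\ell_m(x)$, where $h_m$ or $\ell_m$ vanishes. Put
$$G_m(r)=r+\frac{h_m(r)}{1-\rho},\qquad\lambda_m=\frac{\ell_m}{1-\rho}.$$
The slopes of $G_m$ lie in $[\frac12,\frac32]$.

Before the $m$-th spike the register will be represented by $t'=m-1-cr$. We want that spike to occur at time $m-cz$ with $z=G_m(r+\lambda_m(x))$. By (1), the new register value is then, to first order,
$$\rho r+(1-\rho)z=r+h_m(r)+\ell_m(x). \tag{10}$$

The function $z-G_m^{-1}(z)$ is bounded and piecewise linear, so we can write
$$z-G_m^{-1}(z)=b_{m,0}+\sum_{l=1}^{q}b_{m,l}\max(y_{m,l}-z,0),\qquad\sum_{l=1}^qb_{m,l}=0 .$$
For step $m$ we install two kinds of synapses.

- For each $l\geq 1$ there is a *bend synapse* from $a_0$ with weight $\beta b_{m,l}$ and delay $m-cy_{m,l}$.
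- For each $i=1,\dots,n+1$ there is a *pair* with weights $u_{m,i}$ and $-u_{m,i}$, whose spikes arrive at times $m-\theta_0-cx_i$ and $m-\theta_0$. Here $x_{n+1}=1$. For $i\le n$ the first synapse of the pair comes from $a_i$, and all others come from $a_0$.

Consider a time $t=m-cz$ with $c|z|$ small. The spikes of later steps have not yet arrived. By $(*)$, the other contributions to $P(t)$ are, to first order in $c$, as follows.

- The bend synapses of step $m$ give $\beta c\sum_lb_{m,l}\max(y_{m,l}-z,0)$.
- The bend synapses of a step $m'<m$ give $\beta c\,\varepsilon'(m-m')\sum_lb_{m',l}\,y_{m',l}$. This does not depend on $z$, because their weights add up to zero.
- The $i$-th pair of a step $m'\le m$ gives $c\,u_{m',i}\,x_i\,\varepsilon'(m-m'+\theta_0)$.

Since $\varepsilon'(\theta_0)\ne0$, we can choose the $u_{m,i}$ successively for $m=1,\dots,k$ so that these terms add up to
$$\beta c\,\big(z-G_m^{-1}(z)+\lambda_m(x)\big).$$
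By $(*)$ this triangular system is strictly diagonally dominant, with a fixed margin. Hence $|u_{m,i}|\le C$. None of the weights depends on $c$.

*Step 3: The firing times.* Each pair, and the set of bend synapses of each step, has total weight zero and arrival times within $Cc$ of each other. As $\varepsilon$ is Lipschitz and bounded, it follows that $|P(t)-b|\le C_0c$ at all times, noise included. Here $C_0$ is a bound of the same kind as $C$.

Let $B$ bound the absolute values of $r$ and $z$ in the exact execution, and put $B'=B+3+2(C_0+1)/\beta$. We take $1/c$ larger than a sufficiently high fixed power of all these bounds.

Assume inductively that $v$ has fired $m-1$ times and that $t'=m-1-c\tilde r$, where $\tilde r$ is within $1$ of the exact register value. Write $t=m-cz$. For $z\ge B'$, the monotonicity of $\Theta$ gives
$$\Theta(t-t')\ge b+\tfrac12\beta c\,(B'-B-1)>P(t)+c^2,$$
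so $v$ does not fire. For $|z|\le B'$ we have $\Theta(t-t')=b+\beta c(z-\tilde r)+O(Cc^2)$. Together with Step 2 this yields, again with noise included,
$$P(t)-\Theta(t-t')=\beta c\,\big(\tilde r+\lambda_m(x)-G_m^{-1}(z)\big)+O(Cc^2).$$

Put $z^*=G_m(\tilde r+\lambda_m(x))$, so that $|z^*|\le B+\frac32$. The slopes of $G_m^{-1}$ are at least $\frac23$. After enlarging $C$, the right side is therefore less than $-c^2$ for $z\ge z^*+Cc$ and greater than $c^2$ for $z\le z^*-Cc$. Hence the next spike occurs at $z=z^*+O(Cc)$.

By (1) and (10), the $m$-th instruction is executed with error $O(Cc)$. The instructions are $(1+\kappa)$-Lipschitz and $k\kappa\le1$, so the accumulated error never exceeds $O(kCc)$. This is at most $\delta/4$ by the choice of $c$, which maintains the induction hypothesis.

The last instruction adds $0$, so there $z^*=\tilde r$. Thus the $k$-th spike occurs at time $k-cy$ with $|y-F(x)|\le\delta$, and we take $T=k$. ∎

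### 2.3 Lower Bounds

Theorem 3 yields a separation that needs no complexity assumption. It holds even for approximation to constant accuracy on average. In the next theorem, nets are not subject to the size restrictions of Section 1.

**Theorem 4** *Let $v$ be an integrate-and-fire neuron satisfying $(*)$. For every large $S$ there is a choice of at most $S$ synapses, with one input $x\in[0,1]$, whose noise-free output $y_S(x)$ has the following property. Fix $D$, and let $F$ be computed by a net of depth $D$ with $m$ gates such that $\int_0^1|F-y_S|\,dx\le1/64$.*

*a) If the gates are threshold gates or use piecewise polynomial activation functions from a fixed finite list, then $m\ge S^{\Omega(\log S)}$, whatever the real weights are.*

*b) If the gates use the sigmoid $1/(1+e^{-z})$ and the weights have absolute value at most $W\geq2$, then $m+\log W\ge S^{\Omega(\log S)}$.*

**Proof:** We use the sawtooth functions and the counting method of Telgarsky [25]. For $x\in[0,1]$ let $\mathrm{saw}_M(x)$ be the distance from $Mx$ to the nearest even integer, and extend this function by constants. For positive integers $M,M'$ we have $\mathrm{saw}_M\circ\mathrm{saw}_{M'}=\mathrm{saw}_{MM'}$.

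Put $d=\lfloor\frac13\log_2S\rfloor$ and $M=2^{d^2}$. A chain of $d$ gates with activation function $\mathrm{saw}_{2^d}$ computes $\mathrm{saw}_M$. By Theorem 3, $v$ computes a function $y_S$ within $1/64$ of $\mathrm{saw}_M$ using at most
$$(2^d+5)(3d\,2^{d-1}+2)\le S$$
synapses.

Consider a net of depth $D$ with $m$ gates whose activation functions have at most $q$ pieces, each of degree at most $q$. We subdivide $[0,1]$ layer by layer, ignoring finitely many points. Suppose that on some interval the gates of depth less than $j$ are polynomials of degree at most $q^{j-1}$. The argument of a gate of depth $j$ is either constant there or meets each breakpoint at most $q^{j-1}$ times. So the interval splits into at most $1+mq^j$ intervals on which the gates of depth $j$ are polynomials of degree at most $q^j$.

One more subdivision fixes the sign of $F-\frac12$. Altogether we obtain at most $(2mq^D)^{D+1}$ intervals.

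If this number is at most $M/2$, then $F-\frac12$ has constant sign on at least $M/2$ of the $M$ linear pieces of $\mathrm{saw}_M$. Each such piece contributes at least $1/(8M)$ to $\int|F-\mathrm{saw}_M|$. Consequently
$$\int_0^1|F-\mathrm{saw}_M|\,dx<\tfrac1{16}\quad\text{implies}\quad(2mq^D)^{D+1}>2^{d^2-1}. \tag{11}$$
This proves *part a)*.

For *part b)*, note that the sigmoid is analytic and bounded by $1$ in the strip $|\mathrm{Im}\,z|\le\pi/2$. Use its Taylor polynomials of degree $j$ at the midpoints of the unit intervals in $[-j,j]$, and the constants $0$ and $1$ outside. This approximates it on all of $\mathbf R$ within $2^{-j}$.

Making this replacement in every gate changes $F$ by at most $(1+mW)^{D}2^{-j}$, which is at most $1/64$ for some $j=O(\log(mW))$. The new net is within $3/64$ of $\mathrm{saw}_M$ on average. So (11) applies with $q=O(\log(mW))$, and the claim follows. ∎

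**Remark:** The neuron in Theorem 4 uses weights and inverse timing precision of size $2^{O(\log^3S)}$. Part b) remains superpolynomial for sigmoidal nets whose weights are as large as $2^{\mathrm{poly}(S)}$.

Finally we ask whether the neuron must spend about one spike per gate. Consider the *number* of coincidences $\sum_ix_iy_i$ of two vectors $x,y\in\{0,1\}^n$, the counting version of the function $CD_n$ from [17]. One hidden layer of $n$ linear saturated gates with arguments $x_i+y_i-1$ computes it. By Theorem 3, $v$ computes it within $\frac14$ using $3n+2$ spikes, with $T$ and $1/\nu$ polynomial in $n$. The next theorem shows that $\Omega(n/\log n)$ spikes are necessary under these conditions.

**Theorem 5** *Suppose that at noise level $\nu\in(0,T]$ an integrate-and-fire neuron always fires at most $k$ times in $(0,T]$, and that these firing times determine $\sum_ix_iy_i \bmod 2$ for $x,y\in\{0,1\}^n$. Then, for any number of synapses and any weights,*
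$$k+1\ \ge\ \frac{n}{2\log_2(1+T/\nu)} .$$

**Proof:** We iterate the rectangle argument for linear decision lists (see [6]). One admissible behaviour of the neuron is to test the condition $P(t)\ge\Theta(t-t')$ only at multiples of $\nu$, and to fire whenever the test succeeds. There are $M=\lfloor T/\nu\rfloor$ tests in $(0,T]$. Each synapse comes from a single input neuron, so $P(t)=A_t(x)+B_t(y)$ for suitable functions $A_t,B_t$.

We go through the tests in order and maintain a rectangle $X\times Y$ of inputs that have produced the same spike train so far. On this rectangle $\Theta(t-t')$ does not depend on the input. A *stage* lasts from one spike to the next. If it begins with $X_0\times Y_0$, put $m_X=|X_0|/(M+1)$ and $m_Y=|Y_0|/(M+1)$.

At a test time $t$, let $A^*$ be the $\lceil m_X\rceil$-th largest value of $A_t$ on $X$, counted with multiplicity. Define $B^*$ in the same way on $Y$. There are two cases.

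- If $A^*+B^*\ge\Theta(t-t')$, we keep the inputs with $A_t\ge A^*$ and $B_t\ge B^*$. The neuron fires on all of them, and the stage ends.
- Otherwise we delete the fewer than $m_X$ elements with $A_t>A^*$ and the fewer than $m_Y$ elements with $B_t>B^*$. The neuron is silent on the rest.

As there are at most $M$ tests, $|X|\ge m_X$ and $|Y|\ge m_Y$ hold throughout the stage. There are at most $k+1$ stages, so the final rectangle has at least $4^n(M+1)^{-2(k+1)}$ elements. On it $\sum_ix_iy_i\bmod2$ is constant. By Lindsey's lemma [13], such a rectangle has at most $2^n$ elements. Hence $2(k+1)\log_2(M+1)\ge n$. ∎

Our simulations pay for the missing neurons with time. They use many spikes and long delays, so they do not explain the fast cortical computations that motivated [17]. They also assume that the parameters of the neuron and of the noise are known. In Theorem 1 the synaptic noise has constant size, but the neuron's own rhythm must be accurate to an inverse polynomial, since it is the only memory.

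We do not know whether Theorem 1 holds with a weight $w$ that is independent of the net, or whether the degree of the polynomial overhead can be made independent of the depth. It is also open whether the bound on the weights can be removed from Theorem 4 b).
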